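\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Cw}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CF}{C_{\mathrm F}}
\newcommand{\CX}{C_{\mathcal X}}
\newcommand{\RLP}{R_{\mathrm{LP}}}

\begin{document}

\title{The Feedback Cost of Approaching Zero-Error Capacity on Memoryless and Adversarial Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error communication in which the receiver returns only $B$ noiseless bits, at times fixed in advance, where $B$ does not grow with the blocklength. We ask how large $B$ must be for the rate to come within $\epsilon$ of its limit as $B\to\infty$.

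For every discrete memoryless channel whose zero-error capacity is increased by feedback, we show that $\Theta(\log(1/\epsilon))$ bits are necessary and sufficient to come within $\epsilon$ of Shannon's full-feedback capacity. With any bounded number of rounds the answer is $\log_2(1/\epsilon)+O(1)$, and one round attains it. For the $q$-ary adversarial erasure channel with erasure fraction $0<r<1-1/q$, the answer is again $\Theta(\log(1/\epsilon))$ bits, but $\Theta(\log(1/\epsilon))$ rounds are needed as well. For erasures, this settles a question of Ruzomberka, Jang, Love and Poor, whose scheme uses $\Omega(1/\epsilon)$ bits. When the adversary can also cause errors, we prove the converse half: no fixed $B$ attains their rate expression wherever it lies strictly between zero and one. The main tool for adversarial channels is a linear programming bound that applies to several codebooks simultaneously.
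\end{abstract}

\section{Introduction}

Shannon's 1956 paper \cite{Shannon} introduced two zero-error capacities. Without feedback, the capacity is a graph parameter that remains unknown for some very small channels. With full feedback, it is given by a linear program and can be strictly larger. Between the two lies a quantitative question: \emph{how much rate does each bit of feedback buy?}

We consider a sender Alice who conveys a message to a receiver Bob with $n$ channel uses. At $T$ predetermined times, Bob returns one noiseless symbol from an alphabet of size $Z$, subject to $T\log_2Z\le B$. He must decode correctly for every message and every admissible behavior of the channel. The budget $B$ is a constant independent of $n$. This feedback model was introduced for adversarial channels by Ruzomberka, Jang, Love and Poor \cite{RJLP}. We study it both for their channels and for Shannon's.

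\subsection{Memoryless Channels with $B$-bit Feedback}

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets $\mathcal X$ and $\mathcal Y$, and write $x\sim y$ if $W(y|x)>0$. Let $C_0$ be its zero-error capacity without feedback, in bits. Shannon showed that if $C_0=0$ then feedback is useless, and that otherwise the zero-error capacity with full feedback is
\begin{equation}\label{eq:CF}
\CF=-\log_2\ \min_P\ \max_{y}\ \sum_{x\sim y}P(x),
\end{equation}
where $P$ ranges over input distributions. Thus feedback helps exactly when $0<C_0<\CF$. The standard example is the pentagon channel, with $C_0=\frac12\log_25$ \cite{Lovasz} and $\CF=\log_2\frac52$. We write $C^B(W)$ for the zero-error capacity with $B$ bits of feedback.

\subsection{Adversarial Error-Erasure Channels with $B$-bit Feedback}

In the $q$-ary adversarial channel, up to $pn$ of Alice's symbols are changed and up to $rn$ are erased. Let $C_q^B(p,r)$ be the zero-error capacity with $B$ bits of feedback, in $q$-ary symbols. Put $\theta=1-1/q$ and let $H_q$ be the $q$-ary entropy function. For $2p+r<\theta$, define
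\begin{equation}\label{eq:Cbar}
\bar C_q(p,r)=\min_{\bar p\in[0,p]}\alpha(\bar p)\Big(1-H_q\Big(\frac{\bar p}{\alpha(\bar p)}\Big)\Big),\qquad
\alpha(\bar p)=1-\frac{2(p-\bar p)+r}{\theta}.
\end{equation}
This is the capacity against a causal adversary without feedback \cite{CJL}. For erasures it equals $1-r/\theta$, which is less than the full-feedback capacity $1-r$ when $r>0$.

The main theorem of \cite{RJLP} states that $\sup_BC_q^B(p,r)=\bar C_q(p,r)$.\footnote{We neither use nor claim the achievability half of this statement for $p>0$. Its proof applies a distance condition on Bob's list to Alice's message at a time when that message need not be in the list, and we were unable to justify this step. The difficulty does not arise for $p=0$, where the statement also follows from Theorem~\ref{thm:erasure}.} The scheme given there uses $\Omega(1/\epsilon)$ rounds at rate $\bar C_q(p,r)-\epsilon$. Its authors ask whether $B$ must tend to infinity as $\epsilon\to0$, and what the capacity is for a fixed $B$.

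\subsection{Results \& Discussion}

All logarithms without a subscript are binary. Implied constants may depend on the channel unless stated otherwise.

\begin{theorem}[Memoryless Channels]\label{thm:dmc}
Let $W$ be a DMC with $0<C_0<\CF$. Put $\Delta=\CF-C_0$, $\CX=\log|\mathcal X|$ and $h=\log\max_x|\{y:x\sim y\}|$. Let $B\ge1$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item Codes with a single round of feedback show that
\[
C^B(W)\ge\frac{\CF}{1+2^{-B}h/C_0}.
\]
\item At every blocklength, a zero-error code with $B$ bits of feedback in $T$ rounds has rate at most
\[
\CF-\frac{\Delta}{2}\Big(\frac{\Delta}{\CF}\Big)^{T}2^{-B}.
\]
\item With any number of rounds,
\[
C^B(W)\le\frac{\CX}{1+2^{-B}(\CX-C_0)/C_0}.
\]
\end{enumerate}
\end{theorem}

Since $T\le B$, parts (a) and (b) give the following.

\begin{corollary}\label{cor:dmc}
If $0<C_0<\CF$, then as $\epsilon\to0$ the least $B$ with $C^B(W)\ge\CF-\epsilon$ satisfies
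\[
\frac{\log(1/\epsilon)}{\log(2\CF/\Delta)}-O(1)\le B\le\log(1/\epsilon)+O(1).
\]
If the number of rounds is limited to any fixed $T\ge1$, then the least $B$ is $\log(1/\epsilon)+O(1)$, with a constant that depends on $W$ and $T$.
\end{corollary}

These orders of growth hold even for channels whose capacity $C_0$ is unknown. For the pentagon, three bits in the entire transmission give rate $1.19$, above Lov\'asz's value $1.16$, while no fixed number of bits reaches $\CF\approx1.32$.

Parts (a) and (c) can nearly determine $C^B(W)$ itself. Take $a\ge2$ groups of $b\ge3$ inputs each, and let the output be any unordered pair that lies in one group and contains the input. Then $C_0=\log a$, $\CF=\log(ab)-1$ and $h<\log b$. Hence, for all such $a,b$ and all $B\ge1$, the capacity $C^B(W)$ is within one bit of
\[
\frac{\log(ab)}{1+2^{-B}\log b/\log a}.
\]

For adversarial channels we also use a finer measure of feedback. A \emph{transcript} is a complete feedback sequence that Bob sends for some channel output. Counting transcripts allows Bob to stay silent in most rounds, while charging him for the choice of when to speak. Let $C_q^{[K]}(p,r)$ be the zero-error capacity with at most $K$ transcripts, so that $C_q^B\le C_q^{[2^B]}$.

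\begin{theorem}[Adversarial Erasures]\label{thm:erasure}
Let $q\ge2$, $p=0$ and $0<r<\theta$. As $\epsilon\to0$, the feedback needed to achieve rate $1-r/\theta-\epsilon$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item The least number of bits is $\Theta(\log(1/\epsilon))$. That is, $C_q^B(0,r)=1-r/\theta-2^{-\Theta(B)}$.
\item The least number $K$ of transcripts satisfies $|\log K-\log(1/\epsilon)|\le\log\log(1/\epsilon)+O(1)$.
\item The least number of rounds is $\Theta(\log(1/\epsilon))$, even if the feedback alphabet may have any size independent of $n$.
\end{enumerate}
\end{theorem}

Part (a) answers the first question of \cite{RJLP} for erasures and reduces the feedback used there exponentially. Part (c) separates the two channel models, since one round suffices for a DMC.

The converse on the number of bits extends to errors. For $\delta\in[0,\theta]$, let
\[
\delta^\perp=\big(\sqrt{\theta(1-\delta)}-\sqrt{(1-\theta)\delta}\big)^2,\qquad \RLP(\delta)=H_q(\delta^\perp).
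\]
The function $\RLP$ is the $q$-ary form of the first linear programming bound of McEliece, Rodemich, Rumsey and Welch \cite{MRRW}.

\begin{theorem}[Errors and Erasures]\label{thm:errors}
Let $q\ge2$ and $p,r\ge0$ with $0<2p+r<\theta$. There is a constant $c=c(q,p,r)\in(0,1)$ such that, for all integers $K\ge1$ and $B\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $C_q^{[K]}(p,r)\le K\,\RLP(2p+r)$;
\item if $r>0$, then $C_q^{[K]}(p,r)\le\bar C_q(p,r)-c/(K\log(2K))$;
\item $C_q^B(p,r)\le\bar C_q(p,r)-c^{B+1}$.
\end{enumerate}
\end{theorem}

In particular, no fixed $B$ attains the Hamming bound $1-H_q(p)$ for any $p\in(0,\theta/2)$.

The second question of \cite{RJLP} contains, at $B=0$, the classical rate--distance problem, and we do not answer it exactly. For erasures, we estimate the capacity at both ends of its range.

\begin{theorem}[Fixed Budgets]\label{thm:fixed}
Fix $q\ge2$ and $B\ge1$.
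\begin{enumerate}[label=(\alph*)]
\item There are $c_1,c_2>0$, depending only on $q$, such that for all $\xi>0$ small enough in terms of $q$ and $B$,
\[
c_12^B\xi^2\le C_q^B(0,\theta-\xi)\le c_22^B\xi^2\log(1/\xi).
\]
\item As $r\to0$,
\[
\big(\tfrac12-o(1)\big)2^{-B}r\log_q(1/r)\le1-C_q^B(0,r)\le(1+o(1))2^{-B}r\log_q(1/r).
\]
\end{enumerate}
\end{theorem}

The logarithm in (a) and the factor two in (b) are the same factors that separate the Gilbert--Varshamov bound from the linear programming and Hamming bounds without feedback. Up to these factors, and the constants in (a), $B$ bits multiply the rate by $2^B$ at high noise and divide the redundancy by $2^B$ at low noise.

\subsection{Related Work}

Elias \cite{Elias} showed that zero-error list decoding approaches the rate \eqref{eq:CF} as the list size grows. In Orlitsky's work on interactive communication \cite{Orlitsky}, the receiver resolves a short list by naming a hash function that is injective on it. Together these ideas reach $\CF$ with $O(\log n)$ feedback bits. Theorem~\ref{thm:dmc}(a) is a quantitative form of this combination, using the idea of \cite{RJLP} that Bob can choose among a constant number of random codebooks. We know of no earlier converse that matches it.

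Adversarial channels with full feedback go back to Berlekamp \cite{Berlekamp}, and partial feedback was introduced by Haeupler, Kamath and Velingker \cite{HKV}. Gupta, Guruswami and Zhang \cite{GGZ} proved that logarithmic feedback is necessary and sufficient to pass the binary Plotkin threshold. They also proved that the number of rounds must grow as the optimal noise threshold is approached. Their results concern the tolerable noise, whereas ours concern the rate at noise levels below the Plotkin threshold. Joshi \emph{et al.}\ \cite{Joshi} obtain efficient list decoding near capacity from feedback of vanishing rate, with a small error probability.

Our converses borrow several ideas. Removing interaction by listing Alice's responses to all possible feedback is a standard simulation; see \cite{Orlitsky}. The two-stage ``babble-and-push'' attack is due to Dey, Jaggi, Langberg and Sarwate \cite{DJLS}. The use of disjoint blocks for different competitors in Theorem~\ref{thm:dmc}(c) follows the generalized Singleton bound for list decoding \cite{ST}.

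In \cite{RJLP}, the push is carried out with the Plotkin bound and Ramsey's theorem, which gives the same bound for every constant $B$. We replace that step by Lemma~\ref{lem:lp}, a linear programming bound for several codebooks at once. Its one-codebook ingredient comes from the Fourier-analytic proofs in \cite{FT,NS}. The passage to several codebooks uses a device from statistical mechanics: a small generic external field forces an observable to concentrate.

\subsection{Organization \& Notation}

Section~\ref{sec:model} defines the model. Section~\ref{sec:schemes} describes the coding schemes, and Section~\ref{sec:lower} analyzes them. Section~\ref{sec:upper} proves the converses, and Section~\ref{sec:conclusion} concludes. Theorem~\ref{thm:fixed} is proved in the Appendix.

We write $[k]=\{1,\dots,k\}$ and $\Q=\mathbb Z_q$. Hamming weight and distance are $|\cdot|$ and $d_H$. The size of a Hamming ball of radius $u$ in $\Q^\ell$ is $V_q(\ell,u)$. For fixed $\gamma\in[0,\theta]$ we use the standard estimates \cite{vanLint}
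\[
q^{\ell H_q(\gamma)-O(\log(\ell+1))}\le V_q(\ell,\gamma\ell)\le q^{\ell H_q(\gamma)},
\]
as well as $\sum_{i\le u}\binom{\ell}{i}\le(e\ell/u)^u$ for $0<u\le\ell$. A \emph{random codebook} assigns independent uniform words to the messages. By Hoeffding's inequality, two such words $\bm x,\bm x'\in\Q^\ell$ satisfy
\begin{equation}\label{eq:hoeffding}
\mathbb P\big(d_H(\bm x,\bm x')\le\theta\ell-u\big)\le e^{-2u^2/\ell}.
\end{equation}
In asymptotic arguments, $n\to\infty$ with all other parameters fixed. We treat constant multiples of $n$ as integers. The $O(1)$ rounding errors are absorbed by slack linear in $n$.

\section{Channel Model}\label{sec:model}

\subsection{Channels}

A DMC \emph{can turn} $\bm x$ into $\bm y$ if $x_i\sim y_i$ for all $i$. Two input letters are \emph{confusable} if they have a common output, and two words are confusable if they are so in every position. By supermultiplicativity, a set of pairwise non-confusable words of length $\ell$ has size at most $2^{\ell C_0}$, and the size $2^{\ell C_0-o(\ell)}$ is attained.

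The adversarial channel has $\mathcal X=\Q$ and $\mathcal Y=\Q\cup\{?\}$. It can turn $\bm x\in\Q^n$ into $\bm y$ if $\bm y$ has at most $rn$ erasures and differs from $\bm x$ in at most $pn$ unerased positions.

\subsection{Codes with Feedback}

A code has a message set $\M$, a feedback alphabet $[Z]$ with $Z\ge2$, and times $0=t_0<t_1<\dots<t_T<t_{T+1}=n$, where $T\ge0$. After time $t_k$, for $k\in[T]$, Bob sends $z_k=f_k(y_1,\dots,y_{t_k})$. \emph{Block} $k$, for $0\le k\le T$, consists of the $\ell_k=t_{k+1}-t_k$ positions after $t_k$. In it Alice sends a sub-codeword $\Cw_k(m;z_1,\dots,z_k)$. All these maps are deterministic.

We write $\Cw(m;\bm z)$ for the concatenation of the sub-codewords along $\bm z\in[Z]^T$, and $f(\bm y)$ for the feedback produced by $\bm y$. The code uses $B$ bits if $Z^T\le2^B$. Its transcripts are the values of $f$ on $\mathcal Y^n$.

\subsection{Capacity}

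A message $m$ is \emph{consistent} with $\bm y$ if the channel can turn $\Cw(m;f(\bm y))$ into $\bm y$. The code is \emph{zero-error} if no output is consistent with two messages. An output prefix determines the corresponding input prefix of every message. Its \emph{list} is the set of messages consistent with it so far.

The rate is $\frac1n\log|\M|$ for a DMC and $\frac1n\log_q|\M|$ for the adversarial channel. A rate is achievable under a given restriction on feedback if, for all large $n$, some zero-error code that obeys the restriction has at least that rate. Each capacity above is the supremum of the corresponding achievable rates.

\section{Achievability Schemes}\label{sec:schemes}

In each scheme Alice transmits until Bob's list is short. Bob then steers her to a continuation that separates the messages in the list.

\subsection{One Round for Memoryless Channels}\label{sec:schemeDMC}

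Alice first sends a word of length $t$. Bob names one of $2^B$ hash functions $g_z:\M\to\{0,1\}^s$ that is injective on his list. Alice then sends $g_z(m)$ with a zero-error code that uses no feedback.

\subsection{Checkpoints for Erasure Channels}

With erasures, the adversary decides when the list becomes short. However, he can delay that moment only by spending erasures, which leaves Bob more slack afterwards. Later feedback times can therefore be spaced further apart.

Fix $0<\epsilon<\theta-r$, and let $R=1-r/\theta-\epsilon$ and $|\M|=q^{Rn}$. Put
\[
\kappa=\frac1{2q},\qquad\lambda_j=\epsilon(1+\kappa)^j,\qquad\tau_j=(R+\lambda_j-\epsilon)n .
\]
Let $N$ be the least integer with $\lambda_N\ge r+\epsilon$, so that $N=O(\log(1/\epsilon))$. The \emph{checkpoints} are $\tau_0=Rn,\tau_1,\dots,\tau_N$. The \emph{trigger} $J$ of an output is the least $j\in\{0,\dots,N\}$ such that at least $Rn$ of its first $\tau_j$ symbols are unerased.

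Let $\Ls$ be the list at time $\tau_J$. Both of the following schemes arrange that the last $n-\tau_J$ symbols $\bm x(m)$ satisfy the \emph{Separation Condition}
\begin{equation}\label{eq:sep}
d_H(\bm x(m),\bm x(m'))>\theta(n-\tau_J)-\tfrac12\kappa\lambda_Jn\qquad\text{for all distinct }m,m'\in\Ls.
\end{equation}
Bob outputs the message that is consistent with the entire received word.

\subsection{The Single-Report Scheme}

Alice begins with a trunk codebook. Bob sends a blank at every checkpoint except $\tau_J$. There he names one of $K_J$ suffix codebooks, chosen to satisfy \eqref{eq:sep}, and Alice uses it until time $n$. We take
\begin{equation}\label{eq:Kj}
K_j=\Big\lceil\frac{4\ln(e/\lambda_j)}{\kappa^2\lambda_j}\Big\rceil .
\end{equation}
This scheme has few transcripts. It is wasteful in bits, because a large alphabet must be reserved at every checkpoint.

\subsection{The Tree Scheme}

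To save bits, Bob reveals his choice gradually. Alice uses a trunk codebook up to time $\tau_0$. Bob then names a tree $w\in[G]$, and at each checkpoint $\tau_j$ he sends a symbol $z_j\in[Z]$. \emph{Segment} $j$ runs from $\tau_j$ to the next checkpoint, or to time $n$ if $j=N$. In it Alice uses a codebook indexed by $(w,z_0,\dots,z_j)$.

Before the trigger, Bob sends $z_j=1$. At the trigger he chooses a whole path $(z_J,\dots,z_N)$ that satisfies \eqref{eq:sep}, and he sends it one symbol per checkpoint. We take
\begin{equation}\label{eq:ZG}
Z=\Big\lceil\frac{16(\ln(q+1)+2)}{\kappa^2r}\Big\rceil,\qquad G=\Big\lceil\frac{2\ln(q+1)}{\epsilon}\Big\rceil .
\end{equation}
The index $w$ is sent in $\lceil\log_ZG\rceil$ extra rounds, separated by dummy forward symbols that Bob ignores. This adds $O(1)$ to the blocklength and to the erasure budget. Since $Z$ does not depend on $\epsilon$, the scheme uses $O(\log(1/\epsilon))$ rounds and bits.

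\section{Proof of Theorems \ref{thm:dmc} and \ref{thm:erasure}: Lower Bounds on Capacity}\label{sec:lower}

\subsection{Overview of Achievability Proofs}

All codebooks are drawn at random. A single choice of Bob's fails with exponentially small probability, and independent choices multiply the exponent by their number. We give him enough choices to survive a union bound over the outputs.

Lists are controlled by the following observation. If $M$ independent events each have probability at most $1/M$, then
\begin{equation}\label{eq:list}
\mathbb P(\text{at least $L$ of them occur})\le\binom MLM^{-L}\le\frac1{L!}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:dmc}(a)}

Let $K=2^B$, and let $P$ attain the minimum in \eqref{eq:CF}. Draw $\lfloor2^{t\CF}\rfloor$ words of length $t$ with independent letters of law $P$. Each is consistent with a given $\bm y\in\mathcal Y^t$ with probability at most $2^{-t\CF}$. Since $|\mathcal Y|^t/t!\to0$, by \eqref{eq:list} we can fix the words so that every list has fewer than $t$ messages.

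Let $s=\lceil ht/K+2\log t+1\rceil$, and draw $g_1,\dots,g_K$ independently and uniformly. Call $\bm y$ bad if no $g_z$ is injective on its list. This has probability at most $(t^22^{-s})^K\le2^{-ht-1}$. A message belongs to at most $2^{ht}$ lists, so it belongs to the list of a bad output with probability at most $1/2$.

Fix hash functions for which at most half of the messages do so, and delete those messages. The scheme of Section~\ref{sec:schemeDMC} is now zero-error. It carries $t\CF-O(1)$ bits, and its length is
\[
t+s/C_0+o(t)=t\big(1+h/(KC_0)\big)+o(t).
\]
Padding gives all large blocklengths. \hfill$\square$

\subsection{Properties of the Trigger}

\begin{lemma}\label{lem:trigger}
We have $\lambda_N<1$ and $\tau_N<n$. Every output with at most $rn$ erasures has a trigger $J$. It has at most $\lambda_Jn$ erasures up to time $\tau_J$, and at most $\theta(n-\tau_J)-\kappa\lambda_Jn$ erasures afterwards.
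\end{lemma}

\begin{proof}
We have $\lambda_N<(1+\kappa)(r+\epsilon)$ and $1+\kappa<1/\theta\le2$. Also
\begin{equation}\label{eq:remaining}
n-\tau_j=(r/\theta+2\epsilon-\lambda_j)n .
\end{equation}
The first two claims follow. The trigger exists because $\tau_N-rn\ge Rn$, and at most $\tau_J-Rn\le\lambda_Jn$ erasures precede it.

At least $(\lambda_J/(1+\kappa)-\epsilon)n$ erasures occur up to time $\tau_J$. For $J\ge1$ this holds because checkpoint $J-1$ did not trigger, and for $J=0$ the quantity is negative. Since $1/(1+\kappa)\ge1-\kappa$, at most $(r+\epsilon-(1-\kappa)\lambda_J)n$ erasures remain. By \eqref{eq:remaining}, $\theta(n-\tau_J)$ exceeds this number by
\[
\big((2\theta-1)\epsilon+(1-\kappa-\theta)\lambda_J\big)n\ge\kappa\lambda_Jn.\qedhere
\]
\end{proof}

Thus, under \eqref{eq:sep}, any two messages in the list differ in an unerased position, and Bob decodes correctly. In both schemes there are only $2^{O(n)}$ possible lists at the trigger. By \eqref{eq:list} with $L=n$, with probability $1-o(1)$ each of them has fewer than $n$ messages.

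\subsection{Analysis of the Single-Report Scheme}

Fix a trunk for which all lists at the trigger have fewer than $n$ messages, and draw the suffix codebooks independently. Consider a prefix of length $\tau_j$ with trigger $j$. By \eqref{eq:hoeffding} and \eqref{eq:Kj}, all $K_j$ codebooks violate \eqref{eq:sep} with probability at most
\[
\big(n^2e^{-\kappa^2\lambda_j^2n/2}\big)^{K_j}\le n^{2K_j}(e/\lambda_j)^{-2\lambda_jn}.
\]
A prefix consistent with a given message is determined by its erasure pattern. So each message belongs to at most $(e/\lambda_j)^{\lambda_jn}$ lists with trigger $j$.

Summing over $j$, a message belongs to a list with no separating codebook with probability $o(1)$. For some choice of codebooks, deleting these messages leaves a zero-error code of rate $R-o(1)$. The number of transcripts is at most
\[
1+\sum_{j=0}^NK_j=O\big(\epsilon^{-1}\log(1/\epsilon)\big).
\]
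Running the construction with $\epsilon/2$ proves the upper bound on $K$ in Theorem~\ref{thm:erasure}(b).

\subsection{Analysis of the Tree Scheme}

A long segment must lose very little distance when the trigger is early, yet Bob has only $Z$ choices at its start. The next lemma shows that the choices at earlier checkpoints make up for this. All codebooks in the trees are drawn independently.

\begin{lemma}[Good Paths]\label{lem:path}
Fix $j\le N$, a node $(w,z_0,\dots,z_{j-1})$ and a set $\Ls$ of fewer than $n$ messages. For large $n$, the probability that no path from this node satisfies \eqref{eq:sep} with $J=j$ is at most $\exp(-Z\kappa^2r\lambda_jn/16)$.
\end{lemma}

\begin{proof}
Let $n_i$ be the length of segment $i$. Then $n_i\le\lambda_in/r$, because $n_i=\kappa\lambda_in$ for $i<N$ and $\lambda_N\ge r$. For $j\le i\le N$ put
\[
u_i=2^{j-i-2}\kappa\lambda_jn,\qquad a_i=8^{j-i}\kappa^2r\lambda_jn/16 .
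\]
Call a codebook for segment $i$ \emph{good} if all distances within $\Ls$ exceed $\theta n_i-u_i$. Since $\sum_iu_i\le\kappa\lambda_jn/2$, a path of good codebooks satisfies \eqref{eq:sep}.

From $\lambda_i\le2^{i-j}\lambda_j$ we get $2u_i^2/n_i\ge2a_i$. By \eqref{eq:hoeffding}, a codebook fails to be good with probability at most $n^2e^{-2a_i}\le\frac12e^{-a_i}$.

Let $\pi_i$ be the probability that there is no path of good codebooks from a given node at checkpoint $i$, and let $\pi_{N+1}=0$. The $Z$ branches at a node are independent, so
\[
\pi_i\le\big(\tfrac12e^{-a_i}+\pi_{i+1}\big)^Z .
\]
We claim that $\pi_i\le e^{-Za_i}$. This is clear for $i=N$. If it holds for $i+1$, then $Z\ge16$ gives $\pi_{i+1}\le e^{-Za_i/8}\le e^{-2a_i}\le\frac12e^{-a_i}$, and so it holds for $i$. Take $i=j$.
\end{proof}

Condition on the trunk and fix an output prefix of length $\tau_0$. Say that tree $w$ \emph{fails} for this prefix if some extension to length $\tau_j$, with trigger $j$, has a list of fewer than $n$ messages for which no path satisfies \eqref{eq:sep}.

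For each $j$ there are at most $(q+1)^{\lambda_jn}$ extensions. The list of an extension depends only on the trunk and on codebooks for segments before $j$. It is therefore independent of the codebooks considered in Lemma~\ref{lem:path}. By that lemma and \eqref{eq:ZG}, tree $w$ fails with probability at most
\[
\sum_{j=0}^Ne^{-2\lambda_jn}\le e^{-\epsilon n}.
\]
Given the trunk, different trees fail independently. So the probability that all $G$ trees fail for some prefix is at most $(q+1)^ne^{-\epsilon nG}=o(1)$.

Hence there is a code in which every list at the trigger has fewer than $n$ messages and every prefix has a tree that does not fail. Bob names such a tree, and the code is zero-error. This proves sufficiency in Theorem~\ref{thm:erasure}(a) and (c).

\section{Proof of Theorems \ref{thm:dmc}--\ref{thm:errors}: Upper Bounds on Capacity}\label{sec:upper}

\subsection{Overview of Converse Proofs}

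The basic attack first chooses an output prefix with a large list. It then finds two messages in the list that remain confusable whatever feedback follows.

For a DMC this shows that a block cannot be much longer than the whole tree of continuations after it, unless the code loses rate. Working back from the last block bounds $n$ in terms of the loss. For adversarial channels, we also need the two messages to be closer than the Plotkin distance along every transcript. This is supplied by Lemma~\ref{lem:lp}.

\subsection{Unfolding the Feedback}

Fix the feedback $z_1,\dots,z_k$. The \emph{unfolded word} of $m$ is the concatenation of $\Cw_i(m;z_1,\dots,z_i)$ over all $i\ge k$ and all $z_{k+1},\dots,z_i$. Its length $S_k$ satisfies
\[
S_k=\ell_k+ZS_{k+1},\qquad S_{T+1}=0 .
\]

\begin{lemma}\label{lem:recursion}
Let $\Delta,b>0$, and suppose that $\Delta\ell_k\le\rho+bZS_{k+1}$ for $0\le k\le T$. Then
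\[
\rho\ge\tfrac12\Delta n\,(1+b/\Delta)^{-T}Z^{-T}.
\]
\end{lemma}

\begin{proof}
The case $k=T$ gives $\rho>0$. Put $\Gamma=(1+b/\Delta)Z\ge2$. The hypothesis gives $S_k\le\rho/\Delta+\Gamma S_{k+1}$. Hence $n\le S_0\le(\rho/\Delta)(1+\Gamma+\dots+\Gamma^T)\le2(\rho/\Delta)\Gamma^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dmc}(b)]
At any time, let $P$ be the empirical distribution of the next input letter over the current list. By \eqref{eq:CF}, some output letter keeps at least a fraction $2^{-\CF}$ of the list. So there is a prefix of length $t_k$ whose list has at least $|\M|2^{-t_k\CF}$ messages.

Suppose two of these messages have confusable unfolded words. Then at every later position, whatever the feedback has been, their two input letters have a common output. Choosing these outputs keeps both messages consistent, which is impossible. Therefore
\begin{equation}\label{eq:unfold}
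\log|\M|\le t_k\CF+S_kC_0\qquad(0\le k\le T).
\end{equation}
Let $\rho=n\CF-\log|\M|$. Since $n-t_k\ge\ell_k$, \eqref{eq:unfold} gives $\Delta\ell_k\le\rho+C_0ZS_{k+1}$. Apply Lemma~\ref{lem:recursion} with $b=C_0$, and use $Z^T\le2^B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dmc}(c)]
Let $K=Z^T$. For each $k$ and each $(z_1,\dots,z_k)$, divide the positions of block $k$ as evenly as possible among the $Z^{T-k}$ sequences $\bm z\in[Z]^T$ that extend it. In total, $\bm z$ receives a set $I_{\bm z}\subseteq[n]$ with
\[
|I_{\bm z}|\ge\sum_{k=0}^T\lfloor\ell_kZ^{k-T}\rfloor\ge S_0/K-T-1 .
\]
Call $m'\ne m$ a \emph{$\bm z$-partner} of $m$ if $\Cw(m;\bm z)$ and $\Cw(m';\bm z)$ are equal outside $I_{\bm z}$ and confusable on $I_{\bm z}$. Group the messages by their letters outside $I_{\bm z}$. Within a group, those without a $\bm z$-partner are pairwise non-confusable on $I_{\bm z}$. So at most $2^{n\CX-(\CX-C_0)|I_{\bm z}|}$ messages have no $\bm z$-partner.

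Suppose some $m$ has a $\bm z$-partner $m_{\bm z}$ for every $\bm z$. Each position is allotted to exactly one $\bm z$ that extends the feedback sent so far. At that position, output a letter that can arise from both $m$ and $m_{\bm z}$. The resulting output is consistent with $m$. If its transcript is $\bm z^*$, it is also consistent with $m_{\bm z^*}$: on $I_{\bm z^*}$ by construction, and elsewhere because the two messages send the same letters.

Thus every message lacks a partner for some $\bm z$, and
\[
\log|\M|\le\log K+n\CX-(\CX-C_0)(S_0/K-T-1).
\]
By \eqref{eq:unfold} with $k=0$, we have $S_0\ge(\log|\M|)/C_0$. Substitute this, use $K\le2^B$ and $T\le B$, and let $n\to\infty$.
\end{proof}

\subsection{A Simultaneous Linear Programming Bound}

Write $\theta=\sin^2\varphi_0$ and $\delta=\sin^2\varphi$ with $0\le\varphi\le\varphi_0<\pi/2$. Then $\delta^\perp=\sin^2(\varphi_0-\varphi)$. So $\delta\mapsto\delta^\perp$ is a decreasing involution of $[0,\theta]$. It follows that $\RLP$ is continuous and decreasing, that $\RLP(\theta)=0$, and that
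\begin{equation}\label{eq:quadratic}
\RLP(\theta-x)=O\big(x^2\log(1/x)\big)\qquad(x\to0),
\end{equation}
with a constant that depends only on $q$.

\begin{lemma}[Simultaneous Bound]\label{lem:lp}
Fix $q$, $K$, $\eta>0$ and $\delta_1,\dots,\delta_K\in[0,\theta]$, and let $n$ be large. Let $\bm x_i:\Ls\to\Q^{n_i}$, for $i\in[K]$, be arbitrary maps on a finite set $\Ls$, with $1\le n_i\le n$. If
\[
\log_q|\Ls|\ge\sum_{i=1}^Kn_i\RLP(\delta_i)+\eta n,
\]
then there are distinct $m,m'\in\Ls$ such that $d_H(\bm x_i(m),\bm x_i(m'))\le\delta_in_i+\eta n$ for every $i\in[K]$.
\end{lemma}

Applying the usual bound to the concatenated code would control only the sum of the distances. Multiplying the usual auxiliary functions does not work either, since two negative factors give the wrong sign. We instead construct a distribution on pairs under which every distance has small mean, and then perturb it so that every distance concentrates.

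Let $\chi_{\bm u}$, for $\bm u\in\Q^\ell$, be the characters of $\Q^\ell$. Call $F=\sum_{\bm u}\hat F(\bm u)\chi_{\bm u}$ \emph{positive definite} if all $\hat F(\bm u)\ge0$. A product of such functions is positive definite, and its constant coefficient is at least the product of theirs. For any map $\bm x:\Ls\to\Q^\ell$ and any positive definite $F$,
\begin{equation}\label{eq:delsarte}
\sum_{m,m'\in\Ls}F(\bm x(m)-\bm x(m'))=\sum_{\bm u}\hat F(\bm u)\Big|\sum_m\chi_{\bm u}(\bm x(m))\Big|^2\ge\hat F(\bm0)|\Ls|^2\ge0 .
\end{equation}
We first recall the one-codebook construction \cite{MRRW,FT,NS}, with a proof for completeness.

\begin{lemma}\label{lem:aux}
Fix $\delta\in[0,\theta]$. For every $\ell$ there are a function $g:\Q^\ell\to[0,\infty)$ and a number $D\le\min\{\ell,\delta\ell+o(\ell)\}$ such that $g(\bm v)$ and $(D-|\bm v|)g(\bm v)$ are positive definite, $\hat g(\bm0)=1$, and $g(\bm0)\le q^{\ell\RLP(\delta)}$.
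\end{lemma}

\begin{proof}
Let $\gamma=\delta^\perp$, and let $A$ be the adjacency matrix of the Hamming graph on $\Q^\ell$. Let $\Lambda\ge0$ be the largest eigenvalue of the restriction of $A$ to the ball of radius $\lfloor\gamma\ell\rfloor$ about $\bm0$. Let $\psi\ge0$ be the corresponding unit eigenvector, extended by zero. Then $A\psi\ge\Lambda\psi$ everywhere. By uniqueness of the Perron vector, $\psi(-\bm u)=\psi(\bm u)$.

Hence $\phi=\sum_{\bm u}\psi(\bm u)\chi_{\bm u}$ is real and positive definite. Put $g=\phi^2$ and $D=((q-1)\ell-\Lambda)/q$. Then $\hat g(\bm0)=\|\psi\|_2^2=1$, and $g(\bm0)=\|\psi\|_1^2\le V_q(\ell,\gamma\ell)\le q^{\ell\RLP(\delta)}$.

We have $\sum_{|\bm u|=1}\chi_{\bm u}(\bm v)=(q-1)\ell-q|\bm v|$. Therefore $q(D-|\bm v|)\phi(\bm v)$ has Fourier coefficients $A\psi-\Lambda\psi\ge0$. Multiplying by $\phi$ shows that $(D-|\bm v|)g$ is positive definite.

It remains to estimate $D$. If $\gamma=0$, then $D=\theta\ell=\delta\ell$. Otherwise, note that on the normalized indicators of the spheres, $A$ is tridiagonal. Its diagonal entries are $(q-2)j$ and its off-diagonal entries are $\sqrt{(q-1)(j+1)(\ell-j)}$. The Rayleigh quotient of the sum of these indicators over the $\lceil\sqrt\ell\rceil$ outermost spheres of the ball gives
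\[
\Lambda\ge\big((q-2)\gamma+2\sqrt{(q-1)\gamma(1-\gamma)}\big)\ell-o(\ell).
\]
This says that $D\le\gamma^\perp\ell+o(\ell)=\delta\ell+o(\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Take $g_i$ and $D_i$ from Lemma~\ref{lem:aux} for $\delta_i$ and $n_i$. For large $n$ we have $D_i\le\delta_in_i+\eta n/2$, whatever the value of $n_i\le n$. Let $\beta=\eta\ln q/(2K)$. For $\bm\sigma\in[0,\beta]^K$ define
\[
F_{\bm\sigma}(\bm v_1,\dots,\bm v_K)=\prod_{i=1}^Kg_i(\bm v_i)e^{-\sigma_i|\bm v_i|}\ge0 .
\]
On one coordinate, $e^{-\sigma|v|}=e^{-\sigma}+(1-e^{-\sigma})\mathbf 1\{v=0\}$. This function is positive definite, with constant coefficient at least $e^{-\sigma}$. So $F_{\bm\sigma}$ and each $(D_i-|\bm v_i|)F_{\bm\sigma}$ are positive definite on $\Q^{n_1+\dots+n_K}$, and
\[
\hat F_{\bm\sigma}(\bm0)\ge e^{-\beta Kn}=q^{-\eta n/2}.
\]

For a pair $(m,m')\in\Ls^2$, put $\bm v_i=\bm x_i(m)-\bm x_i(m')$ and $d_i=|\bm v_i|$. Let $\mathbb P_{\bm\sigma}$ be the distribution on $\Ls^2$ with weights proportional to $F_{\bm\sigma}(\bm v_1,\dots,\bm v_K)$. It has three properties.

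\emph{The diagonal is negligible.} By \eqref{eq:delsarte}, the total weight is at least $|\Ls|^2q^{-\eta n/2}$. The pairs with $m=m'$ have total weight $|\Ls|\prod_ig_i(\bm0)\le|\Ls|^2q^{-\eta n}$. Hence $\mathbb P_{\bm\sigma}(m=m')\le q^{-\eta n/2}$.

\emph{Every mean is small.} Applying \eqref{eq:delsarte} to $(D_i-|\bm v_i|)F_{\bm\sigma}$ gives $\mathbb E_{\bm\sigma}d_i\le D_i$.

\emph{For some $\bm\sigma$, every variance is small.} Differentiation gives $\frac{\partial}{\partial\sigma_i}\mathbb E_{\bm\sigma}d_i=-\operatorname{Var}_{\bm\sigma}d_i$. Since $0\le d_i\le n$, the integral of $\operatorname{Var}_{\bm\sigma}d_i$ over $\sigma_i\in[0,\beta]$ is at most $n$. Averaging over the cube, we find $\bm\sigma$ with $\sum_i\operatorname{Var}_{\bm\sigma}d_i\le Kn/\beta$.

For this $\bm\sigma$, Chebyshev's inequality gives
\[
\mathbb P_{\bm\sigma}\big(m=m'\text{, or }d_i>D_i+\eta n/2\text{ for some }i\big)\le q^{-\eta n/2}+\frac{4K}{\beta\eta^2n}<1 .
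\]
Any pair outside this event has the required properties.
\end{proof}

\subsection{Summary of ``Babble-and-Push'' Attack}

We now turn to the adversarial channel.

\textbf{Babble.} Given $e_0\le t$ and $u\ge0$, consider the $q^{t-e_0}$ prefixes of length $t$ in which exactly the first $e_0$ symbols are erased. For a fixed message, different additive error patterns on the other positions produce different prefixes. This remains true with feedback, as one sees at the first position where two patterns differ. By averaging, for one of these prefixes at least
\begin{equation}\label{eq:babble}
|\M|\,V_q(t-e_0,u)\,q^{-(t-e_0)}
\end{equation}
messages have suffered at most $u$ errors.

\textbf{Push.} Let $u'=\lfloor pn\rfloor-u$ and $e'=\lfloor rn\rfloor-e_0$, and suppose both are nonnegative. Suppose two of these messages $m,m'$ have suffixes at distance at most $2u'+e'$ along every transcript that extends the feedback sent so far. Where they send the same symbol, output it. Erase their first $e'$ disagreements, follow $m$ at the next $u'$, and follow $m'$ at the rest. Whichever transcript results, both messages are consistent with the output. So the code is not zero-error.

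\subsection{Analysis of ``Babble-and-Push'' Attack}

\begin{lemma}\label{lem:general}
Let $0\le\omega<1$ and $0\le\bar p\le\min\{p,\theta\omega\}$, and suppose that $\delta=(2(p-\bar p)+r)/(1-\omega)$ lies in $(0,\theta]$. Then
\[
C_q^{[K]}(p,r)\le\omega\big(1-H_q(\bar p/\omega)\big)+K\RLP(\delta),
\]
where the first term is zero if $\omega=0$.
\end{lemma}

\begin{proof}
Let $R$ exceed the right side. Choose $\delta'\in(0,\delta)$ and $0<\eta<(\delta-\delta')(1-\omega)/2$ such that
\[
R>\omega\big(1-H_q(\bar p/\omega)\big)+K\RLP(\delta')+2\eta .
\]
In a code of rate at least $R$, babble with $t=\omega n$, $u=\bar pn$ and $e_0=0$. By \eqref{eq:babble}, at least $q^{(K\RLP(\delta')+\eta)n}$ messages remain.

Apply Lemma~\ref{lem:lp} to their suffixes along the at most $K$ possible transcripts. We obtain two messages whose distance along each transcript is at most
\[
(\delta'(1-\omega)+\eta)n\le(2(p-\bar p)+r-\eta)n .
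\]
The push therefore succeeds for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
Part (a) is Lemma~\ref{lem:general} with $\omega=\bar p=0$. For the other parts, let $\bar p$ attain the minimum in \eqref{eq:Cbar}, and put $\alpha=\alpha(\bar p)$. Since $2p+r<\theta$, we have $\alpha>2\bar p/\theta$.

(Case 1: $\alpha<1$.) This case includes every $r>0$. Take $\omega=\alpha-\xi$ with $0<\xi\le\alpha/4$. On $[3\alpha/4,\alpha]$, the function $\omega\mapsto\omega(1-H_q(\bar p/\omega))$ has derivative
\[
1+\log_q(1-\bar p/\omega)\ge c_3:=1+\log_q(1-2\theta/3)>0 .
\]
In Lemma~\ref{lem:general} we have $\delta=\theta(1-\alpha)/(1-\alpha+\xi)$, so $0<\theta-\delta\le\xi/(1-\alpha)$. By \eqref{eq:quadratic}, for all small $\xi$,
\[
C_q^{[K]}(p,r)\le\bar C_q(p,r)-c_3\xi+c_4K\xi^2\log(1/\xi).
\]
Neither $c_4$ nor the admissible range of $\xi$ depends on $K$. Choose $\xi=\zeta/(K\log(2K))$. Then $K\xi\log(1/\xi)\le\zeta(\log(1/\zeta)+2)$, which is at most $c_3/(2c_4)$ for a small constant $\zeta$. The gap to $\bar C_q(p,r)$ is then at least $c_3\xi/2$. This proves (b). Taking $K=2^B$ and using $K\log(2K)\le4^B$ proves (c) in this case.

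(Case 2: $\alpha=1$.) Here $r=0$, $0<p<\theta/2$ and $\bar C_q(p,0)=1-H_q(p)$. The Elias--Bassalygo bound \cite{vanLint} states that a code in $\Q^\ell$ with minimum distance at least $2p\ell-O(1)$ has at most $q^{\ell(1-H_q(p'))+o(\ell)}$ words, where
\[
p'=\theta\big(1-\sqrt{1-2p/\theta}\big)\in(p,\theta).
\]
Put $\Delta=H_q(p')-H_q(p)>0$.

Fix $k$, and babble with $t=t_k$, $u=\lfloor pt_k\rfloor$ and $e_0=0$. The remaining error budget is at least $\lfloor p\ell_k\rfloor$. Group the remaining messages by the $ZS_{k+1}$ symbols of their unfolded words that come after block $k$. Within a group, the sub-codewords in block $k$ must have pairwise distance above $2\lfloor p\ell_k\rfloor$, since otherwise the push succeeds. Hence
\[
\log_q|\M|\le t_k(1-H_q(p))+\ell_k(1-H_q(p'))+ZS_{k+1}+o(n).
\]
So Lemma~\ref{lem:recursion} applies with $b=1$ and $\rho=n(1-H_q(p))-\log_q|\M|+o(n)$. Since $T\le B$,
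\[
C_q^B(p,0)\le1-H_q(p)-\tfrac12\Delta\,(2+2/\Delta)^{-B}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:erasure}]
Let $R=1-r/\theta-\epsilon$. By Theorem~\ref{thm:errors}(b), achieving $R$ requires $K\log(2K)\ge c/\epsilon$. Hence
\[
\log K\ge\log(1/\epsilon)-\log\log(1/\epsilon)-O(1).
\]
This gives necessity in (b), and in (a) because $K\le2^B$.

For (c), use \eqref{eq:quadratic} to fix $x\in(0,\theta)$, depending only on $q$, with $\RLP(\theta-x)\le x/4$. Put $\Gamma=1+2/x$. Let $\nu\ge\epsilon$ satisfy $\Gamma\nu\le\min\{R,1-R\}$. We claim that, for fixed $T$ and $Z$ and large $n$, a zero-error code of rate at least $R$ has a feedback time strictly between
\[
t=(R-\epsilon+\nu)n\qquad\text{and}\qquad t'=(R-\epsilon+\Gamma\nu)n .
\]

Suppose not. Babble up to time $t$ with $e_0=(2\nu-\epsilon)n$ and $u=0$. Since $t-e_0=(R-\nu)n$, at least $q^{\nu n}$ messages remain. Their symbols between $t$ and $t'$ do not depend on any further feedback, and so form a single codebook of length $2\nu n/x$.

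Apply Lemma~\ref{lem:lp} with $\eta=\epsilon/(4q)$. Use $\delta_i=\theta-x$ for this codebook, and $\delta_i=\theta$ for the suffix after $t'$ along each transcript. The hypothesis holds because $\sum_in_i\RLP(\delta_i)\le\nu n/2$. We obtain two messages whose distance after time $t$ is at most $\theta(n-t)-2\nu n+2\eta n$ along every transcript.

As $n-t=(r/\theta+2\epsilon-\nu)n$, the total number of erasures needed is at most
\[
e_0+\theta(n-t)-2\nu n+2\eta n=\big(r+(2\theta-1)\epsilon-\theta\nu+2\eta\big)n\le\Big(r-\frac{\epsilon}{2q}\Big)n .
\]
So the push succeeds, which proves the claim.

The choices $\nu=\epsilon,\Gamma\epsilon,\Gamma^2\epsilon,\dots$ give disjoint intervals. Therefore
\[
T\ge\big\lfloor\log_\Gamma(\min\{R,1-R\}/\epsilon)\big\rfloor=\Omega(\log(1/\epsilon)).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the zero-error capacity with $B$ feedback bits falls short of its limit by $2^{-\Theta(B)}$. This holds for every DMC on which feedback helps, and for adversarial erasure channels with $0<r<\theta$. One round is enough in the first setting, while the second needs a number of rounds proportional to $\log(1/\epsilon)$.

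Two questions remain. With an unrestricted number of rounds, we have not found the leading constant in the number of bits for either model. In particular, we do not know whether many rounds can make the gap for some DMC with $0<C_0<\CF$ decay faster than $2^{-B}$. For $p>0$ we have proved only upper bounds on the rate, and they do not decide whether $\sup_BC_q^B(p,r)$ is attained at a finite $B$.

\appendices
\section{Proof of Theorem \ref{thm:fixed}}

Throughout, $K=2^B$.

\subsection{High Noise}

The upper bound follows from Theorem~\ref{thm:errors}(a) and \eqref{eq:quadratic}.

For the lower bound, let $R=K\xi^2/(50q\ln q)$, $t=n/K$ and $L=9q$. On $2q^{Rn}$ messages, draw a random prefix codebook of length $t$ and $K$ random suffix codebooks of length $n-t$. If $\xi$ is small in terms of $q$ and $K$, then each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item Every prefix with at least $t/(2q)$ unerased symbols has a list of fewer than $L$ messages. Indeed $Rn\le t/(4q)$, so the failure probability is at most $(q+1)^t(2q^{-t/(4q)})^L$.
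\item For every set of $L$ messages, some suffix codebook has all distances within the set above $\theta(n-t)-\xi n/3$. By \eqref{eq:hoeffding}, the failure probability is at most $(2q^{Rn})^L(L^2e^{-2\xi^2n/9})^K$.
\item At least half of the messages are at distance above $\theta t-\xi n/3$ from all others in the prefix codebook, and above $\theta(n-t)-t/(2q)$ from all others in the first suffix codebook. Indeed, a given message fails with probability at most $2q^{Rn}\big(e^{-2K\xi^2n/9}+e^{-n/(2q^2K^2)}\big)=o(1)$.
\end{enumerate}
Keep the messages in item 3. Bob sends his feedback at time $t$.

If at least $t/(2q)$ symbols are unerased, he names a suffix codebook given by item 2 for his list. Any two listed messages are then at total distance above $\theta n-2\xi n/3$, which exceeds the erasure budget. Otherwise he names the first suffix codebook. In that case fewer than $\theta n-t+t/(2q)=\theta(n-t)-t/(2q)$ erasures remain, and item 3 applies. So $R$ is achievable.

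\subsection{Low Noise}

For the converse, let $d=\lfloor rn/K\rfloor$. Along a transcript $\bm z$, the messages with no other message within distance $d$ form a code of minimum distance above $d$. By the Hamming bound there are at most $q^n/V_q(n,\lfloor d/2\rfloor)$ of them.

If $|\M|$ is more than $K$ times this number, then some $m$ has, for each transcript $\bm z$, another message $m_{\bm z}$ within distance $d$ along $\bm z$. Erase the union of the at most $K$ sets of disagreements, and deliver the symbols of $m$ elsewhere. This uses at most $rn$ erasures. If the resulting transcript is $\bm z$, then both $m$ and $m_{\bm z}$ are consistent with the output. Hence
\[
1-C_q^B(0,r)\ge H_q\big(r/(2K)\big)=\big(\tfrac12-o(1)\big)K^{-1}r\log_q(1/r).
\]

For achievability, fix $\eta>0$ and let $\ell=(1+\eta)K^{-1}rn\log_q(1/r)$, with $r$ small. Alice sends a message from $\Q^{n-\ell}$ uncoded, which leaves a list of at most $q^{rn}$ messages. Draw $K$ random hash functions into $\Q^s$, where
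\[
s=\big\lceil2rn+K^{-1}rn\log_q(e/r)+1\big\rceil .
\]
The probability that none of them is injective on a given list is at most $q^{(2rn-s)K}\le\frac12(e/r)^{-rn}$. A message belongs to at most $(e/r)^{rn}$ lists. As in the proof of Theorem~\ref{thm:dmc}(a), we may delete at most half of the messages so that Bob can always name an injective hash function.

Alice sends the hash value with a code of length $\ell$ and minimum distance above $rn$. The Gilbert--Varshamov bound provides such a code with redundancy at most
\[
\log_qV_q(\ell,rn)\le rn\log_q\frac{eq\ell}{rn}=O\big(rn\log\log(1/r)\big).
\]
For small $r$ and large $n$, this code has at least $q^s$ words. Thus $1-C_q^B(0,r)\le\ell/n$, and $\eta$ was arbitrary.

\begin{thebibliography}{99}

\bibitem{Shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, 1956.

\bibitem{RJLP} E.~Ruzomberka, Y.~Jang, D.~J. Love, and H.~V. Poor, ``Adversarial channels with O(1)-bit partial feedback,'' arXiv:2305.14541, 2023.

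\bibitem{Lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.

\bibitem{CJL} Z.~Chen, S.~Jaggi, and M.~Langberg, ``The capacity of online (causal) $q$-ary error-erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.

\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, 1977.

\bibitem{Elias} P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{Orlitsky} A.~Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, 1990.

\bibitem{Berlekamp} E.~R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, MIT, 1964.

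\bibitem{HKV} B.~Haeupler, P.~Kamath, and A.~Velingker, ``Communication with partial noiseless feedback,'' in \emph{Proc. APPROX/RANDOM}, 2015.

\bibitem{GGZ} M.~Gupta, V.~Guruswami, and R.~Y. Zhang, ``Binary error-correcting codes with minimal noiseless feedback,'' arXiv:2212.05673, 2022.

\bibitem{Joshi} P.~Joshi, D.~McMorrow, Y.~Zhang, A.~J. Budkuley, and S.~Jaggi, ``Efficient and rate-optimal list-decoding in the presence of minimal feedback,'' arXiv:2511.04088, 2025.

\bibitem{DJLS} B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``Upper bounds on the capacity of binary channels with causal adversaries,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013.

\bibitem{ST} C.~Shangguan and I.~Tamo, ``Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius,'' in \emph{Proc. ACM STOC}, 2020.

\bibitem{FT} J.~Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and error-correcting codes,'' \emph{SIAM J. Discrete Math.}, vol.~19, no.~3, 2005.

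\bibitem{NS} M.~Navon and A.~Samorodnitsky, ``Linear programming bounds for codes via a covering argument,'' \emph{Discrete Comput. Geom.}, vol.~41, no.~2, 2009.

\bibitem{vanLint} J.~H. van Lint, \emph{Introduction to Coding Theory}, 3rd~ed. Springer, 1999.

\end{thebibliography}

\end{document}
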